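# Offline Opponent Modeling against Slowly Switching Opponents with Truncated Likelihood Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

**O**ffline **O**pponent **M**odeling (**OOM**) learns a response to opponents from recorded play. Jing et al. (2025) show empirically that truncated predictions make suboptimal records useful. They ask how to choose the truncation and how to handle opponents that keep updating. We study both questions for an opponent with $K$ hidden modes, whose behavior may change in each of $T$ rounds and whose switching may react to the play.

We assume that the logging policy does not adapt across rounds and covers every one-round strategy within a factor $C$. Under logging, each mode is left with probability at most $\lambda\le1/4$ per round. The modes need not be distinguishable. For a realizable model class, we prove that the worst-case number of matches needed for an $\varepsilon$-best response is
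$$e^{(4\pm O(\lambda))\lambda T}\,(CT)^{\Theta(K)}/\varepsilon^2,$$
up to logarithms and factors depending on $K$ and the log-size of the class. The lower bound takes this form when $\lambda T\ge K\ge4$ and $C\ge4$.

Clips of only $2K-1$ scattered rounds determine the value of every policy, while $2K-2$ do not. Clips of consecutive rounds can fail at every length below $T$. If all mode transitions have probability at least $\nu$, length $O(\nu^{-1}\log(T/\varepsilon))$ suffices. All guarantees are statistical, not computational.

## 1. Introduction

An agent that records its past games should be able to learn how to beat its opponents, even if it played badly. Jing et al. (2025) pursue this goal with **T**runcated Q-driven **I**nstant **P**olicy **R**efinement (**TIPR**). Their *self-agent* predicts rewards over a short horizon, conditioned on recent opponent behavior, and uses the predictions to refine its policy at test time.

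Their theory concerns the probability of choosing the right action at a single decision. It does not bound the return of the deployed policy, and it leaves the cost of truncation as an unspecified function. Two challenges stand in the way of a guarantee on the return.

***Challenge 1: the opponent is hidden and non-stationary.*** Its current policy is unobserved, may drift with time, and may be replaced in response to our play. This gives a time-inhomogeneous *Partially Observable Markov Decision Process* (POMDP). Importance sampling needs about $C^T$ matches, and exponential cost is unavoidable in general even with two hidden states per step (Krishnamurthy et al., 2016).

***Challenge 2: opponent policies can be almost indistinguishable.*** The polynomial guarantees of Zhang & Jiang (2025) depend on inverse singular values that measure how well hidden states can be told apart. These diverge as two modes approach each other. Kwon et al. (2022; 2023; 2024) remove such conditions, but their hidden mode never changes.

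We overcome both challenges with a *transfer inequality* (Thm. 3.1). If two opponent models are close on the logs, then they are close under every adaptive policy. The loss is a polynomial in $T$, for fixed $K$, times an exponential in the switching budget $\lambda T$. The proof lets singular values be arbitrarily small. It uses only the fact that, under slow switching, a singular value at a later round cannot greatly exceed the corresponding one at an earlier round.

The inequality gives guarantees for a simple procedure, **T**runcated **L**ikelihood **P**lanning (**TLP**). Under the assumptions of Sec. 2, we obtain three conclusions.

1. **Price of non-stationarity.** Fix $K$, and let $C$, $1/\varepsilon$ and the log-size of the class be polynomial in $T$. Polynomially many matches suffice in the worst case exactly when $\lambda T=O(\log T)$. The constant $4$ in $e^{4\lambda T}$ is sharp as $\lambda\to0$.
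2. **Length of truncation.** Scattered clips need exactly $2K-1$ rounds to determine all policy values. Under an added mixing assumption, consecutive clips obey an explicit trade-off between truncation error and estimation error.
3. **Role of the logging policy.** If the logger adapts across rounds, $e^{\Omega(\sqrt T)}$ matches can be necessary for accuracy of order $T^{-1/2}$, even with two modes and $\lambda T\le1$.

## 2. Preliminaries

A *match* has $T$ rounds. A round may be one move or a whole episode. It produces a transcript $y$ in a finite set $\mathbb Y$, containing the self-agent's actions, observations and rewards.

A *round strategy* is represented by a function $\sigma:\mathbb Y\to[0,1]$, where $\sigma(y)$ is the product of the probabilities it gives to the self-agent's actions in $y$. The available strategies form a compact set $\Sigma$. For a single move, $y=(a,o)$ and $\sigma(y)$ is the probability of $a$.

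A *$K$-mode model* $M$ consists of:

- an initial law $\alpha$ on the modes $[K]$;
- weights $E_t(y|k)\ge0$ with $\sum_y\sigma(y)E_t(y|k)=1$ for every $\sigma\in\Sigma$;
- switching kernels $W_t(k'|k,y)$.

In mode $k$, round $t$ yields $y$ with probability $\sigma(y)E_t(y|k)$. The next mode is drawn from $W_t(\cdot|k,y)$. Modes are never recorded, and both $E_t$ and $W_t$ may depend on $t$ arbitrarily.

A *policy* $\pi$ maps each history $y_{1:t-1}$ to $\Sigma$ and induces a law $P_M^\pi$ on matches. The return is a known $[0,1]$-valued function of the transcripts, with mean $J_M(\pi)$. For the true model $M^*$, let
$$\mathrm{Reg}(\pi)=\max_{\pi'}J_{M^*}(\pi')-J_{M^*}(\pi).$$

We use the following assumptions. The third is needed only for consecutive clips.

- **(A1) Logging.** Round $t$ of a logged match uses a fixed $\beta_t\in\Sigma$, and $\sigma\le C\beta_t$ for all $\sigma\in\Sigma$. The logger may be arbitrarily suboptimal.
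- **(A2) Slow switching.** For all $t$ and $k$, $\sum_y\beta_t(y)E_t(y|k)\,(1-W_t(k|k,y))\le\lambda\le1/4$.
- **(A3) Mixing.** $K\ge2$, and $W_t(k'|k,y)\ge\nu>0$ for all $t,k,k',y$.

For $I\subseteq[T]$, a *clip* is $y_I=(y_t)_{t\in I}$. Let $P_{M,I}$ be its law under logging. We use the Hellinger distance
$$D_I(M,M')^2=\sum_{y_I}\Big(\sqrt{P_{M,I}(y_I)}-\sqrt{P_{M',I}(y_I)}\Big)^2,$$
and write TV for total variation distance.

Sec. A discusses related work and the origins of the tools used here.

## 3. Methodology

TLP fits a model to clips (Sec. 3.1) and best-responds to it (Sec. 3.2). Both steps are standard. Our contribution is the analysis in Sec. 3.3.

### 3.1. Truncated Likelihood Training

Fix a finite class $\mathcal M$ of $K$-mode models and a family $\mathcal I$ of subsets of $[T]$. For each $I\in\mathcal I$, the dataset contains $n$ independent clips. Clips for different $I$ may come from the same matches.

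Let $\ell_I(M)$ be the log-likelihood of the clips on $I$, and set $\iota=\log(2|\mathcal I||\mathcal M|/\delta)$. TLP selects any $\hat M\in\mathcal M$ with
$$\ell_I(\hat M)\ge\max_{M\in\mathcal M}\ell_I(M)-\iota\qquad\text{for all }I\in\mathcal I.\tag{1}$$
If no model qualifies, it selects an arbitrary one. Computing (1) requires the logging strategies, except for whole matches, where they cancel.

### 3.2. Planning

TLP deploys $\hat\pi\in\arg\max_\pi J_{\hat M}(\pi)$. When the return is a sum of round rewards, $\hat\pi$ can be taken greedy for an in-context Q function whose context is the posterior over the $K$ modes. Only the data are truncated. Planning covers the full match.

### 3.3. The Rationale behind TLP

Define the *amplification factor*
$$\mathfrak A(H)=3K^2\,\big(10K^2\sqrt C\,H\big)^{2K-1}\,(1-2\lambda)^{-H}.$$

**Theorem 3.1 (Transfer).** *Assume (A1), and let $M,M'$ be $K$-mode models satisfying (A2). Then:*

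*(a)* $\displaystyle\ \sup_\pi\mathrm{TV}(P^\pi_M,P^\pi_{M'})\le\mathfrak A(T)\,D_{[T]}(M,M')$.

*(b) For every integer $m\ge2K-1$,*
$$\sup_\pi\mathrm{TV}(P^\pi_M,P^\pi_{M'})\le3\,\mathfrak A(T)\,T^{K-1/2}\Big(\max_{|I|\le m}D_I(M,M')\Big)^{1-\frac{2K-1}{m+1}}.$$

Neither bound depends on $|\mathbb Y|$, on the separation of the modes, or on their probabilities. The proof is in Sec. B.2.

**Theorem 3.2 (Regret of TLP).** *Assume (A1), that $M^*\in\mathcal M$, and that every model in $\mathcal M$ satisfies (A2). Let $e_n=\sqrt{3\iota/n}$. Each of the following holds with probability at least $1-\delta$.*

*(a) Whole matches. If $\mathcal I=\{[T]\}$, then $\mathrm{Reg}(\hat\pi)\le2\,\mathfrak A(T)\,e_n$.*

*(b) Scattered clips. If $\mathcal I$ consists of all sets of at most $m$ rounds, with $m\ge2K-1$, then*
$$\mathrm{Reg}(\hat\pi)\le6\,\mathfrak A(T)\,T^{K-1/2}\,e_n^{\,1-\frac{2K-1}{m+1}}.$$

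*(c) Consecutive clips. If every model in $\mathcal M$ also satisfies (A3), and $\mathcal I$ consists of all intervals of length $H\le T$, then*
$$\mathrm{Reg}(\hat\pi)\le4T\Big[(1-2\nu)^{H-1}+\frac{\mathfrak A(H)}{\nu}\,e_n\Big].$$

The proof is in Sec. B.3. By (a), regret $\varepsilon$ is reached once
$$n\ge108K^4\,\big(10K^2\sqrt C\,T\big)^{4K-2}\,e^{4\lambda T/(1-2\lambda)}\,\iota/\varepsilon^2.\tag{2}$$
For single-move rounds, the class of *all* models satisfying (A2) can be discretized with $\iota=\tilde O(TK^2|\mathbb Y|)$.

Part (c) makes explicit the kind of trade-off that Jing et al. (2025) describe: its first term falls with $H$ and its second rises. Put
$$H_\varepsilon=1+\Big\lceil\frac{\log(8T/\varepsilon)}{2\nu}\Big\rceil.$$
With $H=\min(H_\varepsilon,T)$, using (a) when $H=T$, regret $\varepsilon$ is reached with
$$n=(8T/\varepsilon)^{\,2+\frac{2\lambda}{\nu(1-2\lambda)}}\;(KCH_\varepsilon)^{O(K)}\;\iota/\nu^2.\tag{3}$$

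For example, suppose the opponent redraws its mode uniformly with probability $\rho\le1/4$ per round. Then $\lambda/\nu=K-1$. For fixed $K$, (3) is polynomial in $T$, $C$, $1/\varepsilon$ and the dwell time $1/\rho$, however many switches a match contains.

## 4. Tightness

Sec. 4.1 fixes the criterion, and Sec. 4.2 answers four questions with lower bounds. The proofs are in Sec. B.4.

### 4.1. Setup

A learner is *$\varepsilon$-accurate* on a class if, for every model in the class, its regret is at most $\varepsilon$ with probability greater than $3/4$. It may know the class and the logging policy.

### 4.2. Analysis

**Question 1.** *Are the factors in (2) necessary?*

**Theorem 4.1.** *Let $K\ge2$, let $C\ge4$ be even, and let $K/T\le\lambda\le1/4$ and $\varepsilon\le1/5$. There is a class of two $K$-mode models satisfying (A1) and (A2) on which every $\varepsilon$-accurate learner needs*
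$$n\ge\frac{e^{4(1-2\lambda)\lambda T}}{600\,\varepsilon^2}\Big(\frac{CT}{600K}\Big)^{\lfloor K/2\rfloor-1}$$
*whole matches.*

The exponential rate matches (2) as $\lambda\to0$. For $K\ge4$, the exponents of $C$ and $T$ match up to constant factors.

**Question 2.** *How long must consecutive clips be?*

**Theorem 4.2.** *Let $K=2$, $C=4$ and $0\le\nu\le\lambda\le1/4$. Each statement holds for some two-model class satisfying (A1), (A2) and $W_t\ge\nu$.*

*(a) Let $H<T$. Any learner given only clips of $H$ consecutive rounds, each from a separate match, has regret at least $(1-2\nu)^H/2$ with probability at least $1/2$ on one of the models. This holds for every sample size.*

*(b) Let $\nu>0$, $\varepsilon\le1/6$ and $T>\log(1/\varepsilon)/(2\nu)$. Every $\varepsilon$-accurate learner needs at least $\frac1{14}(3\varepsilon)^{-2(1-2\lambda)^2\lambda/\nu}$ whole matches.*

So, unless it is capped by $T$, the shortest horizon that guarantees regret $\varepsilon$ for two-mode opponents lies between $\frac{1-2\nu}{2\nu}\log\frac1{2\varepsilon}$ and $H_\varepsilon$. As $\lambda\to0$ with $\lambda/\nu$ fixed, the exponent of $1/\varepsilon$ in (3) is within an additive $2$ of optimal for these opponents.

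**Question 3.** *Can scattered clips be shorter than $2K-1$?*

**Proposition 4.3.** *For $T\ge2K-1$, there are two $K$-mode models with $C=1$ and $\lambda=0$ that agree on all clips of at most $2K-2$ rounds but have different match laws.*

**Question 4.** *May the logging policy adapt across rounds?*

**Proposition 4.4.** *Let $T\ge4$. There are two 2-mode models that switch with probability at most $1/T$ under every action, and a history-dependent logger that always gives each action probability at least $1/4$, for which every $\frac1{11\sqrt T}$-accurate learner needs at least $e^{\sqrt T/8}/(48T)$ matches.*

In this example the logger keeps correcting its own effect on the opponent, so the effect almost vanishes from the records.

## 5. Discussion

**Summary.** Under non-adaptive logging with one-round coverage, the horizon dependence of offline best response is governed by the number of hidden modes and the switching budget. The modes may drift, react and be indistinguishable. Clips of $2K-1$ scattered rounds suffice to determine all policy values. Consecutive clips suffice when the switching also mixes.

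**Limitations and future work.** We give no efficient algorithm for (1) and report no experiments. The test opponent follows the same random process as the logged one, so the results do not cover opponents outside that process. The coverage constant $C$ can be large when a round is a long episode. Only the mode carries over between rounds, and an extension to a large persistent game state is open. The best exponent of $T$ lies between $\lfloor K/2\rfloor-1$ and $4K-2$.

## A. Related Work

**Opponent Modeling.** Jing et al. (2025) pose the two questions studied here. Nguyen-Tang & Arora (2024) and Arora (2026) bound online policy regret against adaptive opponents with bounded or fading memory. Our learner is offline, and Thm. 3.1 does not require the opponent to forget.

**Offline Learning in POMDPs.** Zhang & Jiang (2025) prove polynomial evaluation bounds under belief coverage and outcome revealing conditions. Our quadratic form in Sec. B.2 is their weighted outcome matrix, formed for the direct sum of two models. They bound its inverse, whereas we allow it to be singular.

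The closest results without such conditions are those of Kwon et al. (2022; 2023; 2024). They treat a hidden context that never switches, and moments of order $2K-1$ already appear there. We add reactive, time-varying switching and determine its cost. Their MDP results allow a persistent observed state, which ours do not.

**Truncation.** Hu & Wager (2023) evaluate one policy in a mixing POMDP using truncated importance weights. Their exponent of $1/\varepsilon$ grows with the mixing time multiplied by $\log C$, and it is minimax under their assumptions. With $K$ modes, (3) replaces this product by $O(\lambda/\nu)$, which does not grow when all switching is slowed by a common factor. Jordan & Kamgarpour (2026) learn finite-window policies under filter stability by estimating an MDP on windows. Nidadala & Guthi (2026) give examples in which horizon reduction loses information.

**Techniques.** Lemma B.1 is related to the uniform polynomial bound on matrix products conjectured by Epperlein & Wirth (2025), whose proof is presented by Colbrook & Stepaniants (2026). That bound concerns one fixed family of matrices. Here both the matrices and the seminorms change every round. Invertible factors play a similar role, in exact algebraic form, in Agrawal et al. (2015).

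Likelihood confidence sets are standard (see Liu et al., 2022). The forgetting argument in Sec. B.3 follows the approach of Del Moral & Guionnet (2001). Prop. 4.3 is the classical threshold for binomial mixtures (Teicher, 1963).

## B. Detailed Theoretical Analysis

### B.1. Explanations of Notations

Fix two models $M,M'$. Let $d=2K$ and $r=(1-2\lambda)^{-1}$.

| Notation | Description |
|---|---|
| $M_t(y)$ | Block-diagonal $d\times d$ matrix with one block per model, whose $(k',k)$ entry is $W_t(k'\mid k,y)E_t(y\mid k)$ |
| $\Gamma_t$ | $\sum_y\beta_t(y)M_t(y)$ |
| $x_1,\ w_1$ | $(\alpha,-\alpha')$ and $(\alpha,\alpha')$ |
| $\mathbf 1$ | All-ones vector in $\mathbb R^d$ |

For $\sigma\in\Sigma$, the matrix $\sum_y\sigma(y)M_t(y)$ is column-stochastic. By (A2), $\|\Gamma_t-\mathrm{Id}\|_{1\to1}\le2\lambda$. Therefore
$$\sum_y\sigma(y)\|M_t(y)x\|_1\le\|x\|_1,\qquad\|\Gamma_tx\|_1\ge r^{-1}\|x\|_1.\tag{4}$$

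Define seminorms by
$$F_{T+1}(x)=|\mathbf 1^\top x|,\qquad F_t(x)=\max_{\sigma\in\Sigma}\sum_y\sigma(y)F_{t+1}(M_t(y)x).$$
Backward induction gives $2\,\mathrm{TV}(P_M^\pi,P_{M'}^\pi)\le F_1(x_1)$ for every $\pi$.

### B.2. Proof of Thm. 3.1

A *Euclidean seminorm* is the square root of a positive semidefinite quadratic form.

**Lemma B.1.** *Let $c\ge1$. Suppose the Euclidean seminorms $p_1,\dots,p_{T+1}$ satisfy, for all $x$:*

- *(P1)* $|\mathbf 1^\top x|\le\sqrt d\,p_{T+1}(x)$;
- *(P2)* $\sum_y\sigma(y)\,p_{t+1}(M_t(y)x)\le\sqrt{dc}\,p_t(x)$ *for all $t\le T$ and $\sigma\in\Sigma$;*
- *(P3)* $p_u(\Gamma_{u-1}\cdots\Gamma_tx)\le\sqrt d\,p_t(x)$ *for all $t\le u\le T+1$.*

*Then $F_1\le d^2\,(10K^2\sqrt c\,T)^{d-1}\,r^T\,p_1$.*

*Proof.* Diagonalize
$$p_t(x)^2=\sum_{i=1}^d s_i(t)^2\langle v_i(t),x\rangle^2,$$
with orthonormal $v_i(t)$ and $s_1(t)\ge\dots\ge s_d(t)\ge0$. Let $U_i(t)=\mathrm{span}\{v_i(t),\dots,v_d(t)\}$. On this subspace, $p_t(x)\le s_i(t)\|x\|_2$.

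**Step 1: comparing singular values across time.** Let $t\le u$ and $\Gamma=\Gamma_{u-1}\cdots\Gamma_t$. By (4),
$$\|\Gamma x\|_2\ge d^{-1/2}r^{-(u-t)}\|x\|_2.$$
Hence $\Gamma U_i(t)$ has dimension $d-i+1$. By (P3), every $z$ in it satisfies $p_u(z)\le d\,r^{u-t}s_i(t)\|z\|_2$. The Courant–Fischer principle gives
$$s_i(u)\le d\,r^{u-t}s_i(t).\tag{5}$$

**Step 2: a triangular recursion.** Define
$$f_i(t)=\max\{F_t(x):x\in U_i(t),\ \|x\|_1\le1\}.$$
The subspaces are nested, so $f_i(t)\le f_j(t)$ for $j<i$. Set
$$B_0=0,\qquad b_i=d^{3/2}+2d^2\sqrt c\,T\,B_{i-1},\qquad B_i=B_{i-1}+b_i.$$
We prove by induction on $i$ that
$$f_i(t)\le b_i\,r^{T+1-t}s_i(t)\qquad\text{for all }t.\tag{6}$$

Assume (6) for all $j<i$. Take $t\le T$ and $x\in U_i(t)$ with $\|x\|_1\le1$. Decompose
$$M_t(y)x=z_y+\sum_{j<i}c_j(y)\,v_j(t+1),\qquad z_y\in U_i(t+1).$$
Since $\|v_j(t+1)\|_1\le\sqrt d$, we have
$$\|z_y\|_1\le\|M_t(y)x\|_1+\sqrt d\sum_{j<i}|c_j(y)|,\qquad F_{t+1}(v_j(t+1))\le\sqrt d\,f_j(t+1).$$
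Using $f_i\le f_j$, it follows that
$$F_{t+1}(M_t(y)x)\le f_i(t+1)\,\|M_t(y)x\|_1+2\sqrt d\sum_{j<i}|c_j(y)|\,f_j(t+1).$$

We have $|c_j(y)|\,s_j(t+1)\le p_{t+1}(M_t(y)x)$. By the induction hypothesis, the last sum is therefore at most $B_{i-1}r^{T-t}p_{t+1}(M_t(y)x)$.

Multiply by $\sigma(y)$ and sum over $y$. Apply (4), (P2) and $p_t(x)\le s_i(t)$, then maximize over $\sigma$ and $x$:
$$f_i(t)\le f_i(t+1)+2d\sqrt c\,B_{i-1}\,r^{T-t}s_i(t).\tag{7}$$
The coefficient of $f_i(t+1)$ is exactly one. The coverage cost is thus paid once per dimension and does not compound over rounds.

By (P1), $f_i(T+1)\le\sqrt d\,s_i(T+1)$. Summing (7) and applying (5) gives
$$f_i(t)\le\sqrt d\,s_i(T+1)+2d\sqrt c\,B_{i-1}\sum_{u=t}^Tr^{T-u}s_i(u)\le b_i\,r^{T+1-t}s_i(t).$$
This proves (6). No step divides by a singular value.

**Step 3: conclusion.** We have $B_1=d^{3/2}$. For $i\ge2$,
$$B_i\le(2+2d^2\sqrt c\,T)B_{i-1}\le10K^2\sqrt c\,T\,B_{i-1}.$$
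For any $x$, (6) gives
$$F_1(x)\le\sqrt d\sum_i|\langle v_i(1),x\rangle|\,f_i(1)\le\sqrt d\,B_d\,r^Tp_1(x).$$
Together these prove the lemma. $\square$

**Constructing the seminorms.** Consider pairs $(x,w)$ with $w\ge0$ and $x$ supported within the support of $w$. Nonnegative matrices preserve this property. For $I\subseteq\{t,\dots,T\}$, define
$$Q_{t,I}(x;w)=\sum_{y_I}\prod_{u\in I}\beta_u(y_u)\;\frac{(\mathbf 1^\top N_T\cdots N_t\,x)^2}{\mathbf 1^\top N_T\cdots N_t\,w},$$
where $N_u=M_u(y_u)$ for $u\in I$, $N_u=\Gamma_u$ otherwise, and $0/0=0$. In particular,
$$Q_{1,I}(x_1;w_1)=\sum_{y_I}\frac{(P_{M,I}-P_{M',I})^2}{P_{M,I}+P_{M',I}}\le2D_I^2.\tag{8}$$

For part (a), take $Q_t=Q_{t,\{t,\dots,T\}}$ and $\theta=1$. For part (b), take $Q_t=\sum_{I\subseteq\{t,\dots,T\}}\theta^{|I|}Q_{t,I}$ with $\theta\in(0,1]$. In both cases,
$$Q_t(x;w)\ge\theta\sum_y\beta_t(y)\,Q_{t+1}(M_t(y)x;M_t(y)w),\tag{9}$$
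$$Q_t(x;w)\ge Q_{t+1}(\Gamma_tx;\Gamma_tw).\tag{10}$$
For (a), (9) is an equality and (10) follows from Cauchy–Schwarz. For (b), $Q_t$ is the sum of the two right-hand sides, according to whether $t\in I$.

Since $w\le\|w\|_\infty\mathbf 1$, we also have
$$Q_t(x;\mathbf 1)\le\|w\|_\infty\,Q_t(x;w).\tag{11}$$

Set $p_t(x)=Q_t(x;\mathbf 1)^{1/2}$. Property (P1) holds with equality. Property (P3) follows from (10), (11) and $\|\Gamma_{u-1}\cdots\Gamma_t\mathbf 1\|_\infty\le d$.

For (P2), write $w_y=M_t(y)\mathbf 1$. By (11), Cauchy–Schwarz, (4), (A1) and (9),
$$\begin{aligned}\sum_y\sigma(y)p_{t+1}(M_t(y)x)&\le\Big(\sum_y\sigma(y)\|w_y\|_1\Big)^{1/2}\Big(\sum_y\sigma(y)Q_{t+1}(M_t(y)x;w_y)\Big)^{1/2}\\&\le\sqrt{dC/\theta}\;p_t(x).\end{aligned}$$
So Lemma B.1 applies with $c=C/\theta$. Using (11) with $\|w_1\|_\infty\le1$, and $2\sqrt2\le3$, we obtain
$$\sup_\pi\mathrm{TV}(P_M^\pi,P_{M'}^\pi)\le\mathfrak A(T)\,\theta^{-(K-1/2)}\sqrt{Q_1(x_1;w_1)/2}.\tag{12}$$

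**Part (a)** follows from (8) and (12).

**Part (b).** Let $D=\max_{|I|\le m}D_I$, and put $\theta=\tau/T$ with $\tau\in(0,1]$. We always have $D_I^2\le2$, and $\sum_{|I|=l}\theta^l\le\tau^l/l!$. By (8),
$$Q_1(x_1;w_1)/2\le eD^2+2\tau^{m+1}.$$
If $D>0$, choose $\tau^{m+1}=D^2/2$. The right side is then at most $4D^2$, and
$$\tau^{-(K-1/2)}\le\sqrt2\,D^{-(2K-1)/(m+1)}.$$
Substituting into (12) proves the claim. If $D=0$, let $\tau\to0$ and use $m+1>2K-1$. $\square$

### B.3. Proof of Thm. 3.2

**Estimation.** Fix $I$ and $M$. Markov's inequality, applied to the likelihood ratio and to its square root, gives
$$\Pr[\ell_I(M)>\ell_I(M^*)+\iota]\le e^{-\iota},$$
$$\Pr[\ell_I(M)\ge\ell_I(M^*)-\iota]\le e^{\iota/2-nD_I(M,M^*)^2/2}.$$
Take a union bound. With probability at least $1-\delta$, $M^*$ satisfies (1), and every model satisfying (1) has $D_I(\hat M,M^*)\le e_n$ for all $I\in\mathcal I$.

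Returns lie in $[0,1]$, so
$$\mathrm{Reg}(\hat\pi)\le2\sup_\pi\mathrm{TV}(P^\pi_{M^*},P^\pi_{\hat M}).$$
Parts (a) and (b) now follow from Thm. 3.1.

**Forgetting.** Assume (A3), and fix a possible sequence $y_{u:t-1}$. Conditionally on it, the modes $k_u,\dots,k_t$ form a Markov chain. Its kernel at step $j$ has rows proportional to $W_j(\cdot|k,y_j)L_{j+1}(\cdot)$, where $L_{j+1}(k')$ is the likelihood of $y_{j+1:t-1}$ from mode $k'$. These kernels do not depend on the prior of $k_u$.

Let $a$ and $b$ be the masses that two rows give to one set of modes. Put $X=\sqrt{a(1-b)}$ and $Y=\sqrt{b(1-a)}$. All entries of $W_j$ lie in $[\nu,1-\nu]$, so $\nu X\le(1-\nu)Y$. Also $X+Y\le1$ by Cauchy–Schwarz. Hence
$$a-b=(X-Y)(X+Y)\le(1-2\nu)(X+Y)^2\le1-2\nu.$$
Each kernel therefore contracts TV by the factor $1-2\nu$. Any two priors under which the sequence is possible give posteriors of $k_t$ within $(1-2\nu)^{t-u}$ of each other.

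**Part (c).** Fix $\pi$. Let $P_t,\hat P_t$ be the laws of $y_t$ given $y_{1:t-1}$ in the two models. Apply Thm. 3.1(a) to the first $H$ rounds and couple the later rounds one at a time:
$$\mathrm{TV}(P^\pi_{M^*},P^\pi_{\hat M})\le\mathfrak A(H)e_n+\sum_{t>H}\mathbb E^\pi_{M^*}\mathrm{TV}(P_t,\hat P_t).\tag{13}$$

Fix $t>H$ and let $u=t-H+1$. Let $\mu,\hat\mu$ be the laws of $k_u$ under logging in the two models. All their coordinates are at least $\nu$.

Let $R_t,\hat R_t$ predict $y_t$ from $y_{u:t-1}$ using these priors and the round strategy chosen by $\pi$. Define $\hat R_t$ arbitrarily where it is undefined, and set $\hat P_t=\hat R_t$ on histories that are impossible under $\hat M$. By forgetting,
$$\mathrm{TV}(P_t,\hat P_t)\le2(1-2\nu)^{H-1}+\mathrm{TV}(R_t,\hat R_t).$$

Condition on $y_{1:u-1}$. The continuation of $\pi$ is a policy on rounds $u,\dots,t$. Let $S,\hat S$ be its laws on those rounds when the two models start from $\mu,\hat\mu$.

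The logging laws of these two $H$-round models are the clip laws on $\{u,\dots,t\}$. So Thm. 3.1(a) gives $\mathrm{TV}(S,\hat S)\le\mathfrak A(H)e_n$. The true conditional law of $k_u$ is at most $\mu/\nu$ coordinatewise. Therefore
$$\mathbb E[\mathrm{TV}(R_t,\hat R_t)\mid y_{1:u-1}]\le\frac1\nu\,\mathbb E_S\mathrm{TV}(R_t,\hat R_t)\le\frac2\nu\,\mathrm{TV}(S,\hat S)\le\frac2\nu\,\mathfrak A(H)e_n.$$
Substituting into (13) proves (c). $\square$

**The full tabular class.** For single-move rounds, a model has at most $K+TK^2|\mathbb Y|$ parameters in $[0,1]$: the entries of $\alpha$ and the products $W_tE_t$. Changing each by at most $\Delta$ changes every match law by at most $2TK|\mathbb Y|\Delta$ in TV.

Use a grid of side $\Delta=\varepsilon\delta/(2nTK|\mathbb Y|)$, and keep one model satisfying (A2) from each cell that contains one. The laws of $n$ matches under the truth and under its representative differ by at most $\delta$, and their values differ by at most $\varepsilon$. Thus (2), with $\iota=\tilde O(TK^2|\mathbb Y|)$, gives regret at most $3\varepsilon$ with probability at least $1-2\delta$.

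### B.4. Proofs for Sec. 4

**Lemma B.2.** *Consider two models indexed by $\chi=\pm1$, whose return is a single binary payoff. Suppose that:*

- *under every policy, the record preceding the payoff has the same law in both models;*
- *given that record, the payoff has mean $(1+\chi g)/2$, where $g$ is a function of the record;*
- *under logging, any later rounds are independent of the past and of $\chi$;*
- *some policy has $\mathbb Eg=g^*>0$, and another has $\mathbb Eg=-g^*$.*

*If $8n\,\mathbb E_\beta g^2\le1$, every learner has regret at least $g^*/2$ with probability at least $1/4$ on one of the models. If its data have the same law in both models, this probability is at least $1/2$.*

*Proof.* The two values of any policy sum to $1$, and both optimal values are at least $(1+g^*)/2$. So the two regrets sum to at least $g^*$. The two probabilities of regret at least $g^*/2$ therefore sum to at least $1-\mathrm{TV}$, where TV is taken between the data laws.

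One match has squared Hellinger distance $\mathbb E_\beta[2-2\sqrt{1-g^2}]\le2\mathbb E_\beta g^2$. For $n$ matches, this gives $\mathrm{TV}\le(2n\mathbb E_\beta g^2)^{1/2}\le1/2$. $\square$

**A common construction.** Fix integers $j\ge0$, $h\ge1$ and $B\ge2$. Fix $\zeta\in(0,1]$ and $\eta,\nu\ge0$ with $\phi:=\lambda-\nu-\eta\ge0$.

Actions are pairs $(u,v)\in\{0,1\}\times[B]$, logged uniformly, so $C=2B$. Put $\xi(1)=1$ and $\xi(v)=-1/(B-1)$ otherwise. Under logging, $\mathbb E\xi=0$ and $\mathbb E\xi^2=1/(B-1)$.

A mode is a level $i\in\{0,\dots,j\}$ together with a sign $z$. The level starts at $0$ and $z_1$ is uniform. Round 1 displays $o=\chi z_1$. After each round, exactly one of the following occurs:

- With probability $\eta$, if $i<j$, the level rises by one and $z$ is multiplied by an independent sign of mean $\xi(v)$.
- With probability $\nu+2\phi u$, the sign flips.
- Otherwise, nothing changes.

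In round $h+1$ the self-agent bets $b=2u-1$ and receives a binary payoff of mean $(1+\zeta bz\mathbb 1\{i=j\})/2$. Nothing else is observed. Under logging, a mode is left with probability at most $\eta+\nu+\phi=\lambda$, so (A2) holds.

Lemma B.2 applies with $g=\zeta\,b\,o\,\psi$, where $\psi=\mathbb E[z_1z_{h+1}\mathbb 1\{i_{h+1}=j\}\mid\text{actions}]$. Summing over the set $S$ of rounds after which the level rises gives
$$\psi=\sum_{S\subseteq[h],\,|S|=j}\ \prod_{t\in S}\eta\,\xi(v_t)\prod_{t\in[h]\setminus S}\big(1-2\nu-4\phi u_t-\eta\mathbb 1\{t<\max S\}\big),$$
with $\max\emptyset=0$.

Under logging, distinct summands are orthogonal. Each factor in the second product lies in $[0,\,1-2\nu-4\phi u_t]$, and
$$\mathbb E(1-2\nu-4\phi u_t)^2=(1-2(\lambda-\eta))^2+4\phi^2\le e^{-4(1-2\lambda)(\lambda-\eta)}.$$
Consequently,
$$\mathbb E_\beta\psi^2\le\binom hj\Big(\frac{\eta^2}{B-1}\Big)^je^{-4(1-2\lambda)(\lambda-\eta)(h-j)}.\tag{14}$$
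Let $\psi^*$ be the value of $\psi$ when $(u,v)=(0,1)$ is played in rounds $1,\dots,h$. Playing this way and betting $\pm o$ shows that we may take $g^*=\zeta\psi^*$.

**Proof of Thm. 4.1.** Take $\nu=0$, $h=T-1$, $j=\lfloor K/2\rfloor-1$, $\eta=j/h$, $B=C/2$ and $\zeta=5\varepsilon$. Add an unused mode if $K$ is odd. The condition $\lambda T\ge K$ ensures $\eta\le\lambda$.

A binomial variable with integer mean has that mean as its median (Kaas & Buhrman, 1980). So $\psi^*=\Pr[\mathrm{Bin}(h,\eta)\ge j]\ge1/2$, and $g^*/2>\varepsilon$.

We have $\binom hj\eta^{2j}\le(ej/h)^j$ and $(\lambda-\eta)(h-j)\ge\lambda T-\lambda-(1+\lambda)j$. Hence (14) gives
$$\mathbb E_\beta\psi^2\le e^{1-4(1-2\lambda)\lambda T}\Big(\frac{e^5j}{(B-1)h}\Big)^j\le e^{1-4(1-2\lambda)\lambda T}\Big(\frac{600K}{CT}\Big)^j,$$
where the powers equal $1$ if $j=0$. By Lemma B.2, an $\varepsilon$-accurate learner needs $n>1/(200\varepsilon^2\mathbb E_\beta\psi^2)$. The claim follows since $200e<600$. $\square$

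**Proof of Thm. 4.2.** Take $j=\eta=0$, $B=2$ and $\zeta=1$. Every transition probability is at least $\nu$, and $g^*=(1-2\nu)^h$.

(a) Let $h=H$. No clip contains both round $1$ and round $H+1$. A clip without round 1 does not involve $\chi$. In a clip with round 1, the display is a uniform sign independent of the rest of the clip. The data laws therefore coincide, and Lemma B.2 applies.

(b) Let $\nu'=-\log(1-2\nu)$ and $h=\lfloor\log(1/(3\varepsilon))/\nu'\rfloor$. Then $1\le h<T$ and $g^*\ge3\varepsilon$. Lemma B.2 and (14) require $n>\frac18e^{4\lambda(1-2\lambda)h}$. The claim follows from $4\lambda(1-2\lambda)\le1/2$, $\nu'\le2\nu/(1-2\lambda)$ and $8\sqrt e<14$. $\square$

**Proof of Prop. 4.3.** Use one action and no switching. For $0\le i\le2K-1$, let mode $i$ emit independent bits of mean $i/(2K-1)$. One model mixes the even $i$ and the other the odd $i$, with weights $2^{-(2K-2)}\binom{2K-1}{i}$.

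A finite difference of order $2K-1$ annihilates polynomials of degree at most $2K-2$, but not the monomial of degree $2K-1$. So all clips of at most $2K-2$ rounds agree, while the probabilities of $2K-1$ initial ones differ. $\square$

**Proof of Prop. 4.4.** Let $h=T-1$, $\rho=1/T$ and $q=(1+T^{-1/2})^{-1}$. Modes $z$ and actions $a$ are signs, and $z_1$ is uniform. After round $t$, with probability $\rho$, the mode is redrawn with mean $(1-\rho)^tq^ta_t$.

The only observation is a final payoff of mean $(1+\chi a_Tz_T)/2$. Lemma B.2 applies with
$$g=a_T\,\rho(1-\rho)^h\sum_{t=1}^hq^ta_t.$$
Playing $a_t=1$ for $t\le h$ gives $g^*\ge1/(2e\sqrt T)$, because $(1-\rho)^h\ge1/e$ and $q^h\le1/2$. Thus $g^*/2>1/(11\sqrt T)$.

Let $Z_0=0$ and $Z_t=Z_{t-1}/q+a_t$, so that $|g|\le\rho q^h|Z_h|$. The logger plays against the sign of $Z_{t-1}$ with probability $3/4$, treating zero as positive.

If $1\le|Z_{t-1}|\le\sqrt T/4$, then
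$$\mathbb E\big[e^{(|Z_t|-|Z_{t-1}|)/2}\mid Z_{t-1}\big]\le e^{1/8}\big(\tfrac14e^{1/2}+\tfrac34e^{-1/2}\big)<1.$$
If $|Z_{t-1}|<1$, then $e^{|Z_t|/2}<5$. Stop when $|Z_t|$ first exceeds $\sqrt T/4$. At time $h$, the stopped process $e^{|Z_t|/2}$ has mean at most $5T$. So the threshold is crossed with probability at most $5Te^{-\sqrt T/8}$.

If it is not crossed, then $|g|\le q^h\le e^{-\sqrt T/4}$. Since $|g|\le1$ always, $\mathbb E_\beta g^2\le6Te^{-\sqrt T/8}$. Lemma B.2 completes the proof. $\square$
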